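\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{RC}{R}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{A Short Proof of Asymptotic Moment Matching\\ under the Ewens Sampling Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hirose and Mano constructed estimators of the expected size indices of a Ewens partition that are unbiased and efficient up to $o((\log n)^{-2})$. We derive their results from one quadratic Taylor expansion, using the fact that the likelihood equation is nearly linear in the original parameter. The proof is self-contained, needs less smoothness, and gives the remainder $O((\log n)^{-5/2})$. It also corrects one term of their bias formula for a general adjustment factor.
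\end{abstract}

{\bf Keywords:} Adjusted Likelihood, Delta Method, Ewens Distribution.

\section{Introduction}

The sampling formula of Ewens (1972) is a one-parameter law on the partitions of an integer. It originated in population genetics, and Antoniak (1974) met it again in samples from a Dirichlet process. In a population of size $N$, let $S_i$ count the types represented exactly $i$ times. For $\theta>0$ and non-negative integers $s_j$ with $\sum_j js_j=N$, the formula reads
\[
P(S_1=s_1,\ldots,S_N=s_N)=\frac{N!}{\theta^{[N]}}\prod_{j=1}^N\frac{(\theta/j)^{s_j}}{s_j!},
\qquad \theta^{[N]}=\theta(\theta+1)\cdots(\theta+N-1).
\]
The quantity to be estimated is the expected size index (Watterson, 1974)
\begin{equation}\label{R}
R_i=R_i(\theta)=E[S_i]=\frac{\theta}{i}\prod_{j=1}^i\frac{N-j+1}{\theta+N-j}.
\end{equation}
In disclosure control, for example, $R_1$ is the expected number of population uniques. A simple random sample of size $n\le N$ obeys the same formula with $n$ in place of $N$ (Kingman, 1978). The number $K_n$ of types in the sample is a complete sufficient statistic, with
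\begin{equation}\label{law}
P(K_n=k)=s(n,k)\,\theta^k/\theta^{[n]},
\end{equation}
where $s(n,k)$ is the coefficient of $\theta^k$ in $\theta^{[n]}$. Throughout, we write $L=\log n$.

Firth (1993) reduced the bias of maximum likelihood estimators by modifying the score. Li and Lahiri (2010) and Hirose and Lahiri (2018) used adjusted likelihoods in small-area estimation, and Hirose and Mano (2020) described geometrically the adjustments that remove the leading bias. For the Ewens model, Hirose and Mano (2021), cited below as HM, went one power of the information further. Their main result is that two estimators of $R_i$, one corrected additively and one based on an adjusted likelihood, have bias $o(L^{-2})$ and mean squared error within $o(L^{-2})$ of the information bound. They call these fourth-order asymptotic UMVUEs (uniformly minimum variance unbiased estimators).

The proof in HM, which is the only one we know, works in the natural parameter $\xi=\log\theta$. It expands both the score and $e^{\hat\xi}$ with fifth-order remainders. It then needs estimates of the first five moments of $\hat\xi-\xi$, for which the cumulants of $K_n$ up to order six are used. Exceptional samples are treated separately, by Stirling's formula and by Theorem 2.1 of Das, Jiang and Rao (2004).

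Our purpose is to remove these steps. The adjusted likelihood equation has the form $F(\hat\theta)=K_n$, where $F$ is a nonrandom function with
\[
F'=L+O(1),\qquad F''=O(1),\qquad F'''=O(1).
\]
As a function of $\xi$, the same $F$ has higher derivatives of order $L$, whose contributions must later cancel against the exponential series. As a function of $\theta$ it is almost linear, so a quadratic expansion suffices. The coefficients involve only the mean and variance of $K_n$. Moreover, the remainder can be bounded for every value of $K_n$, so the exceptional samples need no probability estimate of their own.

The tools are classical. The argument is the delta method for moments of bounded statistics (Cram\'er, 1946, Section 27.7; Oehlert, 1992), written out for an inverse function that depends on $n$. The Bernoulli representation of $K_n$ is well known; see Tsukuda (2019, Section 3.1). The estimators, and the elementary orders of magnitude in \eqref{eta} and \eqref{lin} below, are found in HM. Our contribution is to use these orders to invert the likelihood equation directly.

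Section 2 treats the maximum likelihood estimator and Section 3 the two corrections. Theorems 1--3 and Corollary 1 are numbered as in the arXiv text of HM, to which all comparisons refer. Theorem 3(i) differs from the formula printed there, which has a superfluous term (Remark \ref{corr}). Appendix A contains the conditions and the single lemma that we need, and Appendices B and C contain the proofs.

\section{The Maximum Likelihood Estimator}

We reserve $\theta$ for the true parameter and use $t$ as a variable. In the moment formulas, functions written without an argument are evaluated at $\theta$. Up to a constant, the log-likelihood is $l(t)=K_n\log t-\log t^{[n]}$. Hence
\begin{equation}\label{score}
t\,l'(t)=K_n-\eta(t),\qquad \eta(t)=1+\sum_{j=1}^{n-1}\frac{t}{t+j}.
\end{equation}
Define
\[
g=\theta\eta'(\theta)=\sum_{j=1}^{n-1}\frac{\theta j}{(\theta+j)^2},\qquad
B_i(t)=-\frac{R_i(t)\,\eta''(t)}{2\eta'(t)^2}
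=R_i(t)\,\frac{\sum_{j=1}^{n-1}j(t+j)^{-3}}{\bigl\{\sum_{j=1}^{n-1}j(t+j)^{-2}\bigr\}^2}.
\]

The maximizer $\hat\theta_{ML}$ of $l$ over $t>0$ does not exist when $K_n$ is $1$ or $n$. Following HM, we fix a large constant $C_+$ and replace a maximizer $\hat\theta$ by
\begin{equation}\label{T}
T=\begin{cases}
0 & \text{if } K_n=1,\\
\hat\theta & \text{if $K_n>1$ and $\hat\theta$ exists and lies in $(0,C_+]$},\\
C_+ & \text{otherwise}.
\end{cases}
\end{equation}
Let $T_{ML}$ be obtained in this way from $\hat\theta_{ML}$, and put $\hat R_i^{(NM)}=R_i(T_{ML})$.

\begin{thm}\label{t1}
Assume R1 of Appendix A. As $n\to\infty$,
\begin{align*}
(i)\quad &E[\hat R_i^{(NM)}-R_i]=B_i(\theta)+O(L^{-5/2})=O(L^{-2}),\\
(ii)\quad &E[(\hat R_i^{(NM)}-R_i)^2]=R_i^2/g+O(L^{-5/2}).
\end{align*}
\end{thm}
\noindent See Appendix B.1 for the proof.

\begin{remark}
The Fisher information for $\theta$ is $g/\theta^2$. By \eqref{lin}, the Cram\'er--Rao bound for $R_i$ is therefore $(\theta R_i')^2/g=R_i^2/g+O(n^{-1})$, which is the value matched in (ii).
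\end{remark}

\section{Fourth-Order Asymptotic UMVUEs}

\subsection{Additive correction}

The first correction subtracts an estimate of the bias in Theorem \ref{t1}. Put $\hat R_i^{(BC1)}=\hat R_i^{(NM)}-\hat B_i$, where $\hat B_i=B_i(\hat\theta_{ML})$ if $\hat\theta_{ML}$ exists and lies in $(0,C_+]$, and $\hat B_i=0$ otherwise.

\begin{thm}\label{t2}
Assume R1. As $n\to\infty$,
\begin{align*}
(i)\quad &E[\hat R_i^{(BC1)}-R_i]=O(L^{-5/2}),\\
(ii)\quad &E[(\hat R_i^{(BC1)}-R_i)^2]=R_i^2/g+O(L^{-5/2}).
\end{align*}
\end{thm}
\noindent This too is proved in Appendix B.1.

\subsection{Correction by an adjusted likelihood}

Given a nonrandom function $\tilde l_{ad}$, let $\hat\theta_{GA}$ maximize $l_{ad}=l+\tilde l_{ad}$ over $t>0$, with ties broken arbitrarily. Let $T_{GA}$ be its truncation \eqref{T}, and put $\hat R_i^{(BCA)}=R_i(T_{GA})$. When there is no maximizer, any other value of $T_{GA}$ in $[0,C_+]$ would serve equally well. With $\xi=\log\theta$, write $a_r=\partial_\xi^{\,r}\tilde l_{ad}(e^\xi)$.

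\begin{thm}\label{t3}
Assume R1 and R2. As $n\to\infty$,
\begin{align*}
(i)\quad &E[\hat R_i^{(BCA)}-R_i]=\frac{R_i\,a_1}{g}\Bigl(1+\frac{a_2}{g}\Bigr)
+\frac{R_i}{2g^2}\,(g-\partial_\xi g-a_2+a_3)+O(L^{-5/2}),\\
(ii)\quad &E[(\hat R_i^{(BCA)}-R_i)^2]=\frac{R_i^2}{g}\Bigl(1+\frac{a_1^2+2a_2}{g}\Bigr)+O(L^{-5/2}).
\end{align*}
\end{thm}

The adjustment chosen by HM is $\tilde l_{ad}=\frac12\log\eta'$, that is,
\begin{equation}\label{adj}
\tilde l_{ad}'(t)=\frac{\eta''(t)}{2\eta'(t)}
=-\frac{\sum_{j=1}^{n-1}j(t+j)^{-3}}{\sum_{j=1}^{n-1}j(t+j)^{-2}}.
\end{equation}
We denote the corresponding estimator $\hat R_i^{(BCA)}$ by $\hat R_i^{(BC2)}$.

\begin{coro}\label{c1}
Assume R1. As $n\to\infty$,
\begin{align*}
(i)\quad &E[\hat R_i^{(BC2)}-R_i]=O(L^{-5/2}),\\
(ii)\quad &E[(\hat R_i^{(BC2)}-R_i)^2]=R_i^2/g+O(L^{-5/2}).
\end{align*}
\end{coro}
\noindent Both results are proved in Appendix B.2.

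\begin{remark}\label{corr}
Theorem 3(i) of HM has the further term $-R_i\,a_2\,\partial_\xi g/(2g^3)$. If $a_2=o(1)$, as for the three concrete estimators above, this term is $o(L^{-2})$ and the two formulas agree. In general the printed formula is false. For instance, $\tilde l_{ad}(t)=\log(1+t)$ satisfies the conditions of HM and has $a_2=\theta/(1+\theta)^2$, so the term has exact order $L^{-2}$.

The discrepancy arises in Appendix C.3 of HM, where the score expansion is solved for $\sum_{r=1}^4(\hat\xi-\xi)^r/r!$. There $a_2$ should multiply this whole sum, but it multiplies only the first summand. The lost term $a_2(\hat\xi-\xi)^2/(2g)$ has mean $a_2/(2g^2)+o(L^{-2})$, and restoring it cancels the extra term. Remark \ref{check} gives a direct check.
\end{remark}

\section{Conclusion and Discussion}

The moment expansions for all the estimators of HM follow from one quadratic approximation to the root of $F(t)=K_n$. The argument uses four derivatives of the adjustment instead of six, and it improves $o(L^{-2})$ to $O(L^{-5/2})$. It does depend on $\theta$ being bounded. When $\theta$ is comparable to $n$, one of the regimes of Tsukuda (2017), $\eta$ is no longer nearly linear, and we make no claim about that case.

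\appendix

\section{Regularity conditions and preliminary results}

\begin{RC}
The index $i$ is bounded, $N\ge n$, and $\theta$ stays in a compact subset of $(0,C_+)$.
\end{RC}

\begin{RC}
The function $\tilde l_{ad}$, which may depend on $n$, is nonrandom and four times differentiable. The function $a(t)=t\,\tilde l_{ad}'(t)$ satisfies $\sup_{t>0}|a(t)|=O(1)$, and $a',a'',a'''$ are $O(1)$ uniformly on compact subsets of $(0,\infty)$.
\end{RC}

Remarks \ref{r1} and \ref{r2} compare these conditions with the wording in HM. Below, $n$ is large, and all implied constants are nonrandom and uniform under R1 and R2. We use three elementary estimates.

First, $\eta'(t)=\sum_{j=1}^{n-1}j(t+j)^{-2}$ and $0\le j^{-1}-j(t+j)^{-2}\le 2t/j^2$. Also $|\eta^{(r)}(t)|\le r!\sum_j j^{-r}$. Thus, uniformly on bounded subsets of $[0,\infty)$,
\begin{equation}\label{eta}
\eta'(t)=L+O(1),\qquad \eta^{(r)}(t)=O(1)\quad(r\ge2).
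\end{equation}

Second, write $R_i(t)=t\rho(t)$. On $[0,C_+]$, each factor of the product in \eqref{R} is $1+O(n^{-1})$ and has derivative $O(n^{-1})$. On this interval, therefore, $\rho(t)=1/i+O(n^{-1})$ and
\begin{equation}\label{lin}
R_i'(t)=\rho(\theta)+O(n^{-1}),\qquad R_i(t)-R_i(\theta)=\rho(\theta)(t-\theta)+O(n^{-1}).
\end{equation}

Third, \eqref{law} gives $E[z^{K_n}]=(\theta z)^{[n]}/\theta^{[n]}=\prod_{j=0}^{n-1}\{1+p_j(z-1)\}$ with $p_j=\theta/(\theta+j)$. So $K_n$ is distributed as a sum of independent Bernoulli variables, with mean $\eta$ and variance $g$. For $|s|\le1$ it follows that
\[
E[e^{s(K_n-\eta)}]\le e^{\eta(e^s-1-s)}\le e^{\eta s^2}.
\]
Since $\eta\ge1$, we may take $s=\pm\eta^{-1/2}$, which gives $E[\exp(|K_n-\eta|/\sqrt\eta)]\le2e$. As $\eta=O(L)$,
\begin{equation}\label{mom}
E|K_n-\eta|^p=O(L^{p/2})\quad\text{for each fixed } p\ge1.
\end{equation}

Now put $F=\eta-a$, so that $t\,l_{ad}'(t)=K_n-F(t)$ by \eqref{score}.

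\begin{lem}\label{key}
Assume R1 and R2. Then
\begin{align*}
(i)\quad &E[T_{GA}-\theta]=\frac{a}{F'}-\frac{gF''}{2(F')^3}+O(L^{-5/2}),\\
(ii)\quad &E[(T_{GA}-\theta)^2]=\frac{g+a^2}{(F')^2}+O(L^{-5/2}).
\end{align*}
\end{lem}
\noindent The proof is in Appendix C.

\section{Proofs of the Theorems}

By \eqref{lin}, the bias and the mean squared error of $R_i(T_{GA})$ are the two expressions in Lemma \ref{key} multiplied by $\rho=R_i/\theta$ and $\rho^2$, respectively. The extra error $O(n^{-1})$ is absorbed in the remainder.

\subsection{Theorems \ref{t1} and \ref{t2}}

Take $a=0$. Since $g=\theta\eta'$, the main terms in Lemma \ref{key} are $-\theta\eta''/\{2(\eta')^2\}$ and $\theta^2/g$. By \eqref{eta} and \eqref{lin}, both $B_i$ and $B_i'$ are $O(L^{-2})$ on $[0,C_+]$. Theorem \ref{t1} follows.

Because $B_i(0)=0$, we have $\hat B_i=B_i(T_{ML})$ unless $T_{ML}=C_+$, and in that case $|T_{ML}-\theta|$ is bounded away from zero. Hence, for every sample,
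\[
\hat B_i=O(L^{-2}),\qquad \hat B_i-B_i(\theta)=O(L^{-2}|T_{ML}-\theta|).
\]
Lemma \ref{key}(ii) gives $E|T_{ML}-\theta|=O(L^{-1/2})$. So subtracting $\hat B_i$ lowers the bias by $B_i(\theta)+O(L^{-5/2})$. It changes the mean squared error by $O(L^{-2}E|\hat R_i^{(NM)}-R_i|+L^{-4})=O(L^{-5/2})$. This proves Theorem \ref{t2}. \qed

\subsection{Theorem \ref{t3} and Corollary \ref{c1}}

Since $\partial_\xi=\theta\partial_\theta$, we have
\[
a=a_1,\qquad \theta F'=g-a_2,\qquad -\theta^2F''=g-\partial_\xi g-a_2+a_3=O(1).
\]
The main terms of the bias and the mean squared error are therefore
\[
R_i\Bigl\{\frac{a_1}{g-a_2}+\frac{g\,(g-\partial_\xi g-a_2+a_3)}{2(g-a_2)^3}\Bigr\}
\qquad\text{and}\qquad R_i^2\,\frac{g+a_1^2}{(g-a_2)^2}.
\]
Substituting $(g-a_2)^{-1}=g^{-1}\{1+a_2/g+O(L^{-2})\}$ proves Theorem \ref{t3}.

For the adjustment \eqref{adj}, $a(t)=t\eta''(t)/\{2\eta'(t)\}$. Comparing the two sums term by term shows that $|a(t)|\le1$ for all $t>0$. By \eqref{eta}, $a$ and its derivatives are $O(L^{-1})$ on bounded sets. Thus R2 holds, $F'=\eta'+O(L^{-1})$ and $F''=\eta''+O(L^{-1})$. Up to $O(L^{-3})$, the main terms in Lemma \ref{key} are
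\[
\frac{a}{\eta'}-\frac{\theta\eta''}{2(\eta')^2}=0\qquad\text{and}\qquad\frac{g}{(\eta')^2}=\frac{\theta^2}{g},
\]
which proves Corollary \ref{c1}. \qed

\section{Proof of the Lemma}

Fix $\delta>0$ so that $I=[\theta-2\delta,\theta+2\delta]$ stays in a compact subset of $(0,C_+)$. By \eqref{eta} and R2,
\begin{equation}\label{F}
F'(t)=L+O(1),\qquad F''(t)=O(1),\qquad F'''(t)=O(1)\qquad(t\in I).
\end{equation}
Put
\[
D=T_{GA}-\theta,\qquad Y=\frac{K_n-F(\theta)}{F'(\theta)},\qquad c=\frac{F''(\theta)}{2F'(\theta)}=O(L^{-1}).
\]
We claim that, whatever the value of $K_n$,
\begin{equation}\label{claim}
|D-Y+cY^2|+|D^2-Y^2|=O(L^{-1}|Y|^3+|Y|^5).
\end{equation}

If $|Y|>\delta$, then each of $D$, $D^2$, $Y$ and $Y^2$ is $O(|Y|^5)$, because $|D|\le C_+$. So \eqref{claim} holds.

If $|Y|\le\delta$, then $|K_n-\eta(\theta)|\le\delta L+O(1)$, whereas $\eta(\theta\pm2\delta)-\eta(\theta)=\pm2\delta L+O(1)$. In particular, $K_n>\eta(\theta-2\delta)>1$. Since $\eta$ is increasing and $a$ is bounded, $K_n-F(t)$ is positive for all $t\le\theta-2\delta$ and negative for all $t\ge\theta+2\delta$. On $I$ it is strictly decreasing. Its only zero therefore lies in $I$, maximizes $l_{ad}$, and equals $T_{GA}$. Thus
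\[
F(\theta+D)-F(\theta)=F'(\theta)\,Y.
\]
By \eqref{F}, the mean value theorem gives $D=O(|Y|)$, and then Taylor's theorem gives
\[
Y=D+cD^2+O(L^{-1}|Y|^3).
\]
Hence $D-Y=O(L^{-1}Y^2)$, and so $D^2-Y^2=O(L^{-1}|Y|^3)$. Replacing $D^2$ by $Y^2$ in the last display proves \eqref{claim}.

Finally, $K_n-F(\theta)=(K_n-\eta)+a$. The mean and variance of $K_n$, together with \eqref{mom}, give
\[
E[Y]=\frac{a}{F'},\qquad E[Y^2]=\frac{g+a^2}{(F')^2},\qquad E[L^{-1}|Y|^3+|Y|^5]=O(L^{-5/2}).
\]
Taking expectations in \eqref{claim} and dropping $ca^2/(F')^2=O(L^{-3})$ proves the lemma. \qed

\medskip
The following remarks are not used above.

\begin{remark}\label{r1}
HM ask that $\theta>0$ be bounded. Their proof also uses that $\theta$ lies below $C_+$ and that $g$ has exact order $L$, and R1 makes this explicit. Theorem \ref{t3} does need a lower bound on $\theta$. For $a\equiv1$ and $\theta=1/n$, we have $P(K_n>1)\le\eta-1=O(L/n)$, so the bias is $O(L/n)$ and not of order $L^{-1}$.

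Theorems \ref{t1} and \ref{t2} and Corollary \ref{c1}, however, hold uniformly for $0<\theta\le\theta_1$, for any fixed $\theta_1<C_+$. For $a=0$ and for \eqref{adj}, the bounds \eqref{F} hold on all of $[0,C_+]$, and $F(0)=1\le K_n$. Take $2\delta<C_+-\theta_1$, and replace $I$ by $[0,\theta+2\delta]$ if $\theta\le2\delta$. When $|Y|\le\delta$, the only zero of $K_n-F$ still lies in $I$. It is $0$ exactly when $K_n=1$, so it still equals $T_{GA}$. The rest of the proof is unchanged.
\end{remark}

\begin{remark}\label{r2}
HM assume that the first six $\xi$-derivatives of $\tilde l_{ad}$ are $O(1)$. Read uniformly in $\xi$, this implies R2. A global maximizer does require some global condition, since none exists for $\tilde l_{ad}(t)=t$. One may instead assume only locally uniform bounds and let $\hat\theta_{GA}$ be the root of the score near $\theta$, as in Das et al.\ (2004). The same proof then applies, because the global bound on $a$ served only to fix the sign of the score outside $I$.
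\end{remark}

\begin{remark}\label{check}
Remark \ref{corr} can be checked on an estimator that is linear in $K_n$. Let $H=\eta'(0)=\sum_{j=1}^{n-1}1/j$ and $a(t)=\chi(t)\{\eta(t)-1-Ht\}$, where $\chi$ is a fixed smooth function equal to $1$ on $[0,C_+]$ and to $0$ beyond $2C_+$. By \eqref{eta}, $a$ and each of its $\xi$-derivatives are uniformly bounded. On $(0,C_+]$ we have $F(t)=1+Ht$. So $T_{GA}=(K_n-1)/H$ whenever $|Y|\le\delta$, and the bias of $\hat R_i^{(BCA)}$ is $\rho a/H+O(L^{-5/2})$.

Here $g-a_2=\theta H$ and $g-\partial_\xi g-a_2+a_3=0$, so Theorem \ref{t3}(i) gives the same value. On the other hand, $a_2=\theta(\eta'-H)\le-\theta\{1-(1+\theta)^{-2}\}$, so the formula with the extra term is off by a quantity of exact order $L^{-2}$.
\end{remark}

\end{document}
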